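\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.89in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\title{Vanishing of Randomness in Deep Neural Networks\\ via Regularization and a Rank Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) are trained from random initial weights, and their weight matrices are often modeled as a low-rank signal plus a random matrix. Berlyand, Bourdais, Owhadi and Shmalo support their pruning method with a theorem on this model: if training with $L_2$ regularization converges to a local minimum, then the random part vanishes in Frobenius norm as first the training time and then the width tend to infinity. In this work, we give a half-page proof of that theorem. It uses an orthogonal projection, a dimension count, and the fact that a square Gaussian matrix is almost surely invertible. No concentration inequality and no limit theorem for random matrices is needed. The proof dispenses with three of the original hypotheses, and it gives the conclusion at every fixed width that exceeds the number of training samples plus the rank of the signal. We also extend the argument to general architectures, to non-Gaussian noise, and to training sets that grow with the width.
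\end{abstract}

\tableofcontents

\section{Introduction}

A DNN learns to classify objects by adjusting its weight matrices to lower a loss on a finite labeled training set $T$. Large networks can fit the noise in $T$ along with its structure. A standard remedy for this overfitting is $L_2$ regularization, or weight decay, which adds the squared norms of the weights to the loss.

Random Matrix Theory (RMT) offers a way to measure how much noise the weights contain. The spectra of many trained layers show a Marchenko--Pastur (MP) bulk together with a few outliers \cite{MM,TSR}, which suggests writing a weight matrix as $W=R+S$ with $R$ random and $S$ of low rank. Berlyand, Bourdais, Owhadi and Shmalo \cite{BBOS25} base a pruning method on this model. Their main theorem \cite[Theorem 4.1]{BBOS25} says that $\|R\|_F$ vanishes when regularized training converges to a local minimum. Their argument bounds the effect of $R$ on the outputs by the Borell--TIS inequality and transfers this bound to the cross-entropy. It then uses the asymptotics of spiked random matrices \cite{BGN} to follow the regularization term as the variance of $R$ is lowered. In a sequel \cite{BBOS26}, the same authors obtain the vanishing of admissible random components under hypotheses of one-sided stationarity and local-path convergence. (Our account of the sequel follows its introduction. Its proofs are in a separate supplement, which we have not examined.)

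Another line of work connects weight decay with low rank. The proof of the classical representer theorem \cite{KW,SHS} discards the part of a solution that is orthogonal to the data. Jacot, Golikov, Hongler and Gabriel \cite[Section 3]{JGHG} apply this projection to the layers of an $L_2$-regularized DNN. Related low-rank results were obtained for stochastic gradient descent in \cite{GSGP} and for stationary points in \cite{KA}. Our key lemma is this known projection argument, and we claim no novelty for it.

The purpose of this work is to show that the projection argument and a dimension count already give the main theorem of \cite{BBOS25}. At a local minimum, the weight matrix has rank at most $|T|$. Hence, in a wide layer, $R=W-S$ approaches the set of singular matrices during training. A matrix of fixed size with i.i.d.\ centered Gaussian entries can do so only if its variance tends to zero. We keep from \cite{BBOS25} the idea of shrinking a component of the weights that the cross-entropy does not see. The simplification comes from shrinking the component orthogonal to the data instead of $R$. The cross-entropy then stays exactly constant, so the effect of $R$ on the network never has to be estimated.

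The rest of the paper is arranged as follows. Section \ref{sec:background} fixes notation. Section \ref{sec:main} states the theorem and the one lemma on which it rests, and Appendix \ref{app:main} contains the complete proofs of both. Section \ref{sec:general} states two extensions, which are proved in Appendix \ref{app:general} and play no role in the proof of the main theorem.

\section{Weights and Noise in Deep Neural Networks}
\label{sec:background}

\subsection{DNN classifiers and the regularized loss}

Let $T\subset\R^n$ be a finite nonempty training set, and let $C(s)\in\{1,\dots,K\}$ be the class of $s\in T$. As in \cite{BBOS25}, the set $T$ stays fixed as the width grows; only Subsection \ref{sec:large} departs from this. A DNN with parameters $\alpha$ has output $X(\alpha,s)\in\R^K$ before the softmax. For a fixed $\mu>0$, its regularized cross-entropy loss is
\begin{equation}\label{eq:loss}
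L(\alpha)=\frac1{|T|}\sum_{s\in T}\ell_s\big(X(\alpha,s)\big)+\mu\sum_l\|W_l\|_F^2,
\qquad
\ell_s(x)=\log\sum_{i=1}^K e^{x_i}-x_{C(s)},
\end{equation}
where the $W_l$ are the weight matrices and $\|\cdot\|_F$ is the Frobenius norm. To study one of these matrices, $W\in\R^{N\times M}$, we write
\begin{equation}\label{eq:form}
X(\alpha,s)=\psi_2\big(W\psi_1(s)\big).
\end{equation}
Here $\psi_1:\R^n\to\R^M$ and $\psi_2:\R^N\to\R^K$ are arbitrary maps, which may depend on all parameters other than $W$.

\begin{defn}\label{def:conv}
Let $\alpha(t)$ denote the random parameters at training time $t$. At a given width, \emph{training converges to a local minimum} if $\alpha(t)\to\alpha^*$ in probability as $t\to\infty$, where $\alpha^*$ is almost surely a local minimum of \eqref{eq:loss}.
\end{defn}

This includes almost sure convergence. The limit $\alpha^*$ may be random, and the minimum need not be strict. We write $W^*$ for the value of $W$ at $\alpha^*$.

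\subsection{Singular values and the MP distribution}

The singular values of a matrix $Y$ are denoted by $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$. For an $N\times N$ matrix,
\[
\sigma_N(Y)=\min_{\|v\|_2=1}\|Yv\|_2 .
\]
Throughout, $G_N$ is an $N\times N$ matrix with i.i.d.\ $\mathcal N(0,1/N)$ entries.

Two classical results are used for the extensions in Section \ref{sec:general}, and only there. The first is Weyl's inequality \cite[Theorem 3.3.16]{HJ}: for $N\times M$ matrices $Y,Z$ and $i+j-1\le\min(N,M)$,
\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(Y+Z)\le\sigma_i(Y)+\sigma_j(Z).
\end{equation}
The second is the square case of the MP law.

\begin{thm}[Marchenko and Pastur \cite{MP}]\label{thm:MP}
For each $x\in[0,2]$, the fraction of singular values of $G_N$ that exceed $x$ converges in probability to $\frac1\pi\int_x^2\sqrt{4-y^2}\,dy$ as $N\to\infty$.
\end{thm}

\section{Main theoretical result}
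\label{sec:main}

\subsection{Assumptions for the main theorem: Gaussian noise}

\begin{assumption}\label{as1}
\textbf{Three-layer architecture:} The parameters are $\alpha=(W_1,W_2,W_3)$, the matrix $W_2$ is $N\times N$, and
\[
X(\alpha,s)=\lambda\big(W_3\,\lambda(W_2\,\lambda(W_1s))\big),
\]
where $\lambda$ is the coordinatewise absolute value or ReLU.
\end{assumption}

This network has the form \eqref{eq:form} with $W=W_2$ and $\psi_1(s)=\lambda(W_1s)$.

\begin{assumption}\label{as2}
\textbf{Signal plus Gaussian noise:} At each time, $W_2(t)=R_2(t)+S_2(t)$, where $R_2(t)$ has i.i.d.\ $\mathcal N(0,g(t)/N)$ entries. The number $g(t)\ge0$ may also depend on $N$.
\end{assumption}

\begin{assumption}\label{as3}
\textbf{Bounded rank of the signal:} $\rank S_2(t)\le r$, with $r$ independent of $t$ and $N$.
\end{assumption}

\begin{remark}\label{rem:dropped}
These are Assumptions 1--3 of \cite{BBOS25} with three conditions deleted: the bound $g(t)\le1$, the lower bound on the nonzero singular values of $S_2(t)$, and the requirement that
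\[
a(N,s)=N^{-3/8}\|W_3\|_1\|W_1s\|_2\to0\qquad(s\in T),
\]
where $\|\cdot\|_1$ is the largest absolute column sum. We do not assume that $R_2(t)$ is independent of the signal, of the other layers, or of $\alpha^*$.
\end{remark}

\subsection{A theorem on the vanishing of the noise}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold, and fix $N>|T|+r$. If training converges to a local minimum, then $g(t)\to0$ as $t\to\infty$, and for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\PP\big(\|R_2(t)\|_F\le\epsilon\big)=1 .
\end{equation}
In particular, if training converges to a local minimum at every large width, then
\begin{equation}\label{eq:double}
\lim_{N\to\infty}\lim_{t\to\infty}\PP\big(\|R_2(t)\|_F\le\epsilon\big)=1 .
\end{equation}
\end{thm}

\noindent Subsection \ref{app:thm} gives the proof.

Equation \eqref{eq:double} is the conclusion of \cite[Theorem 4.1]{BBOS25}, and \eqref{eq:main} shows that the limit in $N$ is unnecessary. The theorem also describes the minimum itself. Applied to the constant trajectory $\alpha(t)=\alpha^*$, it shows that for $N>|T|+r$ every decomposition $W_2^*=R_2+S_2$ obeying Assumptions \ref{as2} and \ref{as3} has $R_2=0$ almost surely. Some restriction on the signal is needed, since otherwise one could take any $R_2$ and set $S_2=W_2^*-R_2$.

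\subsection{Key lemma: how regularization limits the rank of a weight matrix}

The only property of local minima that we need is the following version of the representer theorem (compare \cite{SHS,JGHG}).

\begin{lem}\label{lem:rank}
For a DNN of the form \eqref{eq:form}, every local minimum $\alpha^*$ of \eqref{eq:loss} satisfies $\rank W^*\le|T|$.
\end{lem}

\noindent Subsection \ref{app:lem} gives the proof. Informally, the cross-entropy evaluates $W$ on only $|T|$ vectors, while the regularization charges for every direction.

This lemma replaces the output estimate \cite[Lemma 4.4]{BBOS25}. That estimate also underlies a second result, \cite[Theorem 4.2]{BBOS25}, on the loss saved by deleting $R_2$ at a fixed time. We neither use nor claim these two statements. As printed, both require a stronger hypothesis than $a(N,s)\to0$.

\begin{ex}
Take $K=2$, $\lambda=|\cdot|$, and the single training point $s=1\in\R$, of class $1$. Let $W_1=e_1$, $S_2=2e_2e_2^\top$ and $R_2=G_N$, and let $W_3$ have rows $N^{-1/2}(1,\dots,1)$ and $0$. The assumptions of \cite{BBOS25} hold, with $a(N,s)=N^{-7/8}$. By the law of large numbers, the output tends in probability to $(\sqrt{2/\pi},0)$, whereas it equals $(0,0)$ once $R_2$ is deleted. Thus the loss after deletion is $\log2+6\mu$, while
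\[
L(\alpha)-\mu\|R_2\|_F^2\to\log\big(1+e^{-\sqrt{2/\pi}}\big)+6\mu
\]
in probability. For small $\epsilon$, the former exceeds $1+\epsilon$ times the latter, contrary to \cite[Theorem 4.2]{BBOS25}.
\end{ex}

\section{Generalized Theoretical Results}
\label{sec:general}

We now relax the architecture and the law of the noise, and then the condition that the training set is fixed.

\subsection{Assumptions for the generalized theorem}

\begin{assumption}\label{as4}
\textbf{General architecture:} The DNN has the form \eqref{eq:form}, with $M=M(N)\to\infty$ as $N\to\infty$. At each time, $W(t)=R(t)+S(t)$ and $\rank S(t)\le r$, with $r$ independent of $t$ and $N$.
\end{assumption}

\begin{assumption}\label{as5}
\textbf{General noise:} With $k=|T|+r$, one of the following holds.
\begin{itemize}
\item[(a)] For each $N$, the entries of $R(t)$ are i.i.d.\ with mean zero and variance bounded in $t$. Their law may otherwise change arbitrarily with $t$ and $N$.
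\item[(b)] For every $\delta>0$,
\[
\lim_{N\to\infty}\limsup_{t\to\infty}\PP\big(\sigma_1(R(t))>\sigma_{k+1}(W(t))+\delta\big)=0 .
\]
\end{itemize}
\end{assumption}

\begin{remark}
Condition (b) is our reading of the spectral hypotheses of the generalized theorem \cite[Theorem 5.2]{BBOS25}. Assumption 5 of that paper makes $\sigma_1(R)$ converge to the bulk edge. Its Assumption 7 gives the same limit for $\sigma_i(W)$ whenever $\sigma_i(S)$ is below a threshold, and we apply this with $i=k+1$, where $\sigma_i(S)=0$. The dependence of these limits on $t$ is not specified there. We take the limits in the same order as in the conclusion, because limits in $N$ at each fixed $t$ would say nothing about times $t>N$. Condition (a) treats i.i.d.\ noise without any such interpretation.
\end{remark}

\subsection{A theorem for general architectures and general noise}

\begin{thm}\label{thm:general}
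Let Assumptions \ref{as4} and \ref{as5} hold, and suppose that training converges to a local minimum at every width. Then for every $\epsilon>0$,
\begin{equation}\label{eq:general}
\lim_{N\to\infty}\limsup_{t\to\infty}\PP\big(\|R(t)\|_F>\epsilon\big)=0 .
\end{equation}
In case (a), the inner limit is zero as soon as $\min(N,M)>|T|+r$.
\end{thm}

\noindent Subsection \ref{app:gen} gives the proof.

\subsection{A theorem for training sets of any size}
\label{sec:large}

In practice $|T|$ often exceeds $N$, and then Lemma \ref{lem:rank} gives no information. The noise still vanishes, because the sum of the singular values of $W_2^*$ has a bound that involves neither $|T|$ nor $N$.

\begin{thm}\label{thm:large}
Let Assumptions \ref{as1}--\ref{as3} hold with $K$ and $\mu$ fixed. Allow $T$ to depend on $N$, subject only to $\frac1{|T|}\sum_{s\in T}\|s\|_2\le B$ for a constant $B$. Suppose that training converges to a local minimum at every width. Then there is $N_0$, depending only on $r$, such that for all $N\ge N_0$,
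\[
\limsup_{t\to\infty}\E\|R_2(t)\|_F^2\le\frac{9A^2}{N},
\qquad\text{where } A=\frac{B\log K}{2\mu^2}.
\]
In particular, \eqref{eq:general} holds for $R=R_2$.
\end{thm}

\noindent Subsection \ref{app:large} gives the proof.

\appendix

\section{Proof of the main result}
\label{app:main}

\subsection{Proof of Lemma \ref{lem:rank}}
\label{app:lem}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of the vectors $\psi_1(s)$, $s\in T$, computed at $\alpha^*$. For $0\le\gamma<1$, obtain $\alpha_\gamma$ from $\alpha^*$ by replacing $W^*$ with
\[
W^*P+\gamma\,W^*(I-P).
\]
This matrix agrees with $W^*$ on every $\psi_1(s)$, so the cross-entropy is unchanged. By Pythagoras' theorem, applied to each row,
\[
L(\alpha_\gamma)=L(\alpha^*)-\mu(1-\gamma^2)\,\|W^*(I-P)\|_F^2 .
\]
Since $\alpha_\gamma\to\alpha^*$ as $\gamma\to1$, local minimality forces $W^*(I-P)=0$. Hence $\rank W^*\le\rank P\le|T|$.
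\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

\begin{proof}
Put $\Delta(t)=\|W_2(t)-W_2^*\|_F$. By hypothesis, $\Delta(t)\to0$ in probability.

\medskip
\noindent\textbf{Step 1: Count dimensions.}
By Lemma \ref{lem:rank}, almost surely $\rank(W_2^*-S_2(t))\le|T|+r<N$. So there is a unit vector $v$ with $S_2(t)v=W_2^*v$, and
\begin{equation}\label{eq:key}
\sigma_N(R_2(t))\le\|R_2(t)v\|_2=\|(W_2(t)-W_2^*)v\|_2\le\Delta(t).
\end{equation}

\noindent\textbf{Step 2: Use that a Gaussian matrix is invertible.}
The determinant is a nonzero polynomial, so $G_N$ is almost surely invertible. Choose $c>0$ with $\PP(\sigma_N(G_N)\ge c)\ge\frac12$. Since $R_2(t)$ has the law of $\sqrt{g(t)}\,G_N$, inequality \eqref{eq:key} gives
\[
\PP\Big(\Delta(t)\ge c\sqrt{g(t)}\Big)\ge\tfrac12\qquad\text{for every }t .
\]
As $\Delta(t)\to0$ in probability and $c$ does not depend on $t$, this forces $g(t)\to0$. Finally, by Markov's inequality,
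\[
\PP\big(\|R_2(t)\|_F>\epsilon\big)\le\frac{\E\|R_2(t)\|_F^2}{\epsilon^2}=\frac{Ng(t)}{\epsilon^2}\xrightarrow[t\to\infty]{}0 .\qedhere
\]
\end{proof}

\section{Proofs of the generalized results}
\label{app:general}

In both proofs, $\Delta(t)=\|W(t)-W^*\|_F$ for the layer under study. It tends to zero in probability at each fixed $N$.

\subsection{Proof of Theorem \ref{thm:general}}
\label{app:gen}

\begin{proof}
\textbf{Step 1: Count dimensions.}
Assume $\min(N,M)>k$. We have
\[
R(t)=\big(W^*-S(t)\big)+\big(W(t)-W^*\big),
\]
and by Lemma \ref{lem:rank} both $W^*-S(t)$ and $W^*$ have rank at most $k$. Hence \eqref{eq:weyl} gives
\begin{equation}\label{eq:small}
\sigma_{k+1}(R(t))\le\Delta(t),\qquad \sigma_{k+1}(W(t))\le\Delta(t).
\end{equation}

\noindent\textbf{Step 2: Case (a).}
Fix $N$ and take any sequence of times tending to infinity. The entries have bounded second moments, so along a subsequence their law converges weakly to a law $\nu$. This law has finite variance $\eta$ by Fatou's lemma, and mean zero by uniform integrability. Along the subsequence, $R(t)$ converges in distribution to a matrix $Z$ with i.i.d.\ entries of law $\nu$.

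By \eqref{eq:small} and the continuity of $\sigma_{k+1}$, almost surely $\rank Z\le k$. The upper left $(k+1)\times(k+1)$ block $Z'$ of $Z$ therefore satisfies
\[
0=\E\big[(\det Z')^2\big]=(k+1)!\,\eta^{k+1}.
\]
The second equality is classical \cite{Fortet}. To check it, expand the square over pairs of permutations. A term with two different permutations contains some entry exactly once and has mean zero, and each of the other $(k+1)!$ terms has mean $\eta^{k+1}$.

Thus $\eta=0$ and $Z=0$. Every sequence of times tending to infinity has a subsequence along which $R(t)\to0$ in probability, so $R(t)\to0$ in probability.

\medskip
\noindent\textbf{Step 3: Case (b).}
Let $Q$ be the orthogonal projection onto $\ker(W^*-S(t))$. Then $R(t)Q=(W(t)-W^*)Q$ and $\rank(I-Q)\le k$, so
\[
\|R(t)\|_F^2=\|R(t)Q\|_F^2+\|R(t)(I-Q)\|_F^2\le\Delta(t)^2+k\,\sigma_1(R(t))^2 .
\]
Set $\delta=\epsilon/\sqrt{4k+1}$. If $\Delta(t)\le\delta$ and $\sigma_1(R(t))\le\sigma_{k+1}(W(t))+\delta$, then \eqref{eq:small} gives $\sigma_1(R(t))\le2\delta$, and hence $\|R(t)\|_F\le\epsilon$. Consequently,
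\[
\PP\big(\|R(t)\|_F>\epsilon\big)\le\PP\big(\Delta(t)>\delta\big)+\PP\big(\sigma_1(R(t))>\sigma_{k+1}(W(t))+\delta\big).
\]
Letting $t\to\infty$ and then $N\to\infty$ proves \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}
\label{app:large}

Step 1 below is the usual scaling argument for homogeneous networks; compare \cite[Lemma 2]{KA}.

\begin{proof}
\textbf{Step 1: Shrink one layer.}
Fix $l\in\{1,2,3\}$ and replace $W_l^*$ with $(1-\tau)W_l^*$, where $0<\tau<1$. Since $\lambda$ is positively homogeneous, every output is multiplied by $1-\tau$. The function $\ell_s$ is convex and nonnegative with $\ell_s(0)=\log K$, so
\[
\ell_s((1-\tau)x)\le\ell_s(x)+\tau\log K .
\]
The regularization term falls by $\mu(2\tau-\tau^2)\|W_l^*\|_F^2$. By local minimality, this is at most $\tau\log K$ for small $\tau$. Dividing by $\tau$ and letting $\tau\to0$ gives
\[
\|W_l^*\|_F^2\le\frac{\log K}{2\mu}.
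\]

\noindent\textbf{Step 2: Shrink all nonzero singular values equally.}
Let $W_2^*=U\Sigma V^\top$ be a compact singular value decomposition, and replace $W_2^*$ with $W_2^*-\tau UV^\top$. We have $\sigma_1(UV^\top)\le1$, and $\lambda$ is $1$-Lipschitz with $\lambda(0)=0$. So the output at $s$ moves, in Euclidean norm, by at most
\[
\tau\|W_3^*\|_F\|W_1^*\|_F\|s\|_2\le\frac{\tau\|s\|_2\log K}{2\mu}.
\]
The gradient of $\ell_s$ is a difference of two probability vectors, so $\ell_s$ is $2$-Lipschitz. The cross-entropy therefore rises by at most $\tau B\log K/\mu$. The regularization term falls by $2\mu\tau\sum_i\sigma_i(W_2^*)-\mu\tau^2\rank W_2^*$. Letting $\tau\to0$ as before, we obtain
\begin{equation}\label{eq:nuclear}
\sum_i\sigma_i(W_2^*)\le A .
\end{equation}

\noindent\textbf{Step 3: Compare with the MP bulk.}
Let $j=\lceil N/3\rceil$. Since
\[
\frac1\pi\int_1^2\sqrt{4-y^2}\,dy=\frac23-\frac{\sqrt3}{2\pi}>\frac13,
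\]
Theorem \ref{thm:MP} provides $N_0=N_0(r)$ such that $j+r\le N$ and $\PP(\sigma_{j+r}(G_N)\ge1)\ge\frac12$ for all $N\ge N_0$. Fix such an $N$. By \eqref{eq:weyl}, Assumption \ref{as3} and \eqref{eq:nuclear},
\[
\sigma_{j+r}(R_2(t))\le\sigma_j(W_2^*)+\Delta(t)\le\frac{3A}{N}+\Delta(t).
\]
As $R_2(t)$ has the law of $\sqrt{g(t)}\,G_N$, it follows that $\PP\big(\Delta(t)\ge\sqrt{g(t)}-3A/N\big)\ge\frac12$ for every $t$. Hence $\limsup_{t\to\infty}\sqrt{g(t)}\le3A/N$. The stated bound follows from $\E\|R_2(t)\|_F^2=Ng(t)$, and Markov's inequality then gives \eqref{eq:general}.
\end{proof}

\end{document}
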